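# Identifiability of Deep Asymmetric Networks by Breaking Neuron Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard neural network computes the same function at many different parameter values. Lim et al. (2024) proposed to remove this redundancy with the FiGLU activation, which gates each neuron through a fixed random matrix. Their analysis excludes two special kinds of symmetry. It leaves open whether the resulting networks are identifiable, and whether they are universal approximators. In this paper, we answer both questions at every depth. For any widths, almost every parameter is the only one that computes its function, so the only continuous parameter symmetry is the identity. We also give explicit conditions on an individual parameter. For a non-degenerate layer of width $n\ge5$, rank above $(n+1)/3$ leaves at most one sign ambiguity, which we characterize. This rank threshold is exact for every $n\ge 8$. Finally, the identifiable networks are universal approximators.

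**Keywords:** Identifiability, parameter symmetry breaking, asymmetric networks, gated linear units, universal approximation

## 1 Introduction

The *identifiability* problem asks whether the input-output map of a neural network determines its parameters. Formally, an architecture assigns a function $f_\theta$ to every $\theta$ in a parameter space $\Theta$, and we call $\theta$ *identifiable* if
$$f_{\theta'}=f_\theta\implies\theta'=\theta\qquad\text{for all }\theta'\in\Theta .$$
A *parameter symmetry* is a map $\varphi:\Theta\to\Theta$ with $f_{\varphi(\theta)}=f_\theta$ for all $\theta$. Symmetries obstruct the merging of trained models (Entezari et al., 2022) and make Bayesian posteriors multimodal (Pourzanjani et al., 2017). More generally, non-identifiability invalidates classical asymptotic statistics (Watanabe, 2009). Zhao et al. (2025) survey these effects.

### 1.1 Related Works

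When one activation is applied entrywise, hidden neurons can be permuted, so identifiability can only hold up to a group. Results of this kind were proved for shallow sigmoidal networks by Sussmann (1992) and Albertini et al. (1993), and for deep ones by Fefferman (1994) and Vlačić and Bölcskei (2021). For ReLU networks the group also contains rescalings, and further redundancies can occur (Grigsby et al., 2023; Grillo and Montúfar, 2026).

A second line of work tries to remove the group. Pourzanjani et al. (2017) constrain the parameters, and Ziyin et al. (2024) move the center of weight decay to a random point. Lim et al. (2024) change the architecture, either by freezing some weights or by using the *fixed gated linear unit* (FiGLU)
$$\sigma(z)=z\odot\eta(Fz),\qquad \eta(t)=\frac1{1+e^{-t}}, \tag{1}$$
where $F$ is a Gaussian matrix that is never trained. They use these *asymmetric networks* as experimental controls, to measure what symmetries do to mode connectivity, Bayesian inference and learning on weights. Bürgin et al. (2026) relate the identifiability of individual neurons in asymmetric networks to linear mode connectivity.

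Such experiments presuppose that the symmetries are gone. For FiGLU, Lim et al. (2024) prove two statements in this direction. First, a network $W_2\sigma(W_1x)$ is determined among networks with square invertible weights, *provided* that $\sigma\circ A=B\circ\sigma$ has no invertible solution other than $A=B=I$. Second, FiGLU almost surely has no non-trivial solution among permutation matrices or among diagonal matrices. The second statement does not supply the hypothesis of the first, and neither gives identifiability for deep or rectangular networks. They also prove universal approximation for networks with frozen weights, and leave it open for FiGLU.

### 1.2 Our Contributions

We show that FiGLU removes the symmetries without losing expressive power. There are three main results:

- In Theorem 4, we find all parameters that compute the same function as a given non-degenerate network. Depth and widths are arbitrary, and nothing is assumed about the competing parameter.
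- In Theorem 6, we give explicit rank conditions for identifiability. A single draw of the gate matrices serves all parameters at once, including those trained after the draw. Theorem 7 shows that the threshold of one third of the width is exact.
- In Corollaries 8 and 9, we prove that almost every parameter of every architecture is identifiable, and that identifiable networks are universal approximators.

The idea of recovering neurons from the poles of the sigmoid goes back to Albertini et al. (1993) and Fefferman (1994). We implement it algebraically, using a theorem of Ax (1971). This reduces identifiability to one matrix equation per layer, which we analyze by counting dimensions.

Section 2 introduces the model and determines its equivalences. Section 3 shows how random gates remove them. Section 4 works through three examples, and Section 5 concludes. The longer proofs are in the appendices.

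## 2 Notations and Network Setup

In this section the gate matrices are arbitrary invertible matrices, unless we say otherwise.

### 2.1 Notations

Vectors are columns, $\odot$ is the entrywise product, and $\eta$ acts entrywise. Two vectors or functions are *proportional* if they are linearly dependent over $\mathbb R$. The Kruskal rank $\operatorname{krank}(M)$ is the largest $\kappa$ such that any $\kappa$ rows of $M$ are linearly independent.

A property holds *generically* if it holds outside the zero set of a non-zero polynomial. It then holds on an open dense set, and with probability one under any distribution with a density.

A *neuron transformation* is a pair of real $n\times n$ matrices
$$(A,B)=(PD,\;PS),$$
where $P$ is a permutation matrix, $D$ is an invertible diagonal matrix, and $S$ is diagonal with entries $\pm1$.

### 2.2 Network Model

Fix a depth $L\ge1$, positive widths $n_0,\dots,n_{L+1}$, and invertible *gate matrices* $F_\ell\in\mathbb R^{n_\ell\times n_\ell}$ for $1\le\ell\le L$. Starting from $h^0=x\in\mathbb R^{n_0}$, the network computes
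$$z^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad g^\ell=F_\ell z^\ell,\qquad h^\ell=z^\ell\odot\eta(g^\ell), \tag{2}$$
and outputs $f_\theta=z^{L+1}=W_{L+1}h^L+b_{L+1}$. We call the functions $z^\ell_i$ and $g^\ell_i$ the *value* and the *gate* of a neuron. We write $Z_\ell=[\,W_\ell\;\;b_\ell\,]$, and $\Theta$ is the space of all $\theta=(Z_1,\dots,Z_{L+1})$. Since $f_\theta$ is real analytic, two networks that agree on a set of positive measure agree everywhere.

Some parameters, such as those with $W_{L+1}=0$, are clearly not identifiable. We set aside networks with unused neurons, constant gates or proportional gates.

**Definition 1.** A parameter $\theta$ is *non-degenerate* if, for every $1\le\ell\le L$,

1. no row of $Z_\ell$ and no column of $W_{\ell+1}$ is zero;
2. no row of $F_\ell W_\ell$ is zero, and no two rows of $F_\ell Z_\ell$ are proportional.

Each $Z_\ell$ has at least two columns, so generic parameters are non-degenerate.

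Although the gates are tied to the values, this costs at most a factor of two in width.

**Proposition 2.** *For generic gate matrices, every sigmoid network with $n_0$ inputs, $n_{L+1}$ affine outputs and $L$ hidden layers of widths $m_\ell\le n_\ell/2$ equals $f_\theta$ for some $\theta\in\Theta$.*

*Proof.* Write $m=m_\ell$ and $n=n_\ell$. The upper right $m\times(n-m)$ block of a generic $F_\ell$ has rank $m$. Hence the first $m$ rows of $Z_\ell$ and the first $m$ rows of $F_\ell Z_\ell$ can be prescribed independently. Make the first $m$ values equal to the constant $1$, and the first $m$ gates equal to the pre-activations of the sigmoid network. These gates, and the output layer, read only the simulating neurons of the preceding layer. ∎

### 2.3 The Network and its Symmetries

At a non-degenerate parameter there is no infinitesimal redundancy.

**Proposition 3.** *If $\theta$ is non-degenerate, then the derivative of $f_\theta$ along any non-zero direction in $\Theta$ is a non-zero function of $x$.*

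The proof is in Appendix A. Equivalences between distant parameters are described by the next result.

**Theorem 4 (All equivalent networks).** *Let $\theta$ be non-degenerate.*

*(i) Suppose a network of the form (2), with any depth, widths and gate matrices, computes $f_\theta$ with at most $n_1+\dots+n_L$ hidden neurons. Then it has depth $L$ and hidden widths $n_1,\dots,n_L$.*

*(ii) A parameter $\theta'\in\Theta$ satisfies $f_{\theta'}=f_\theta$ if and only if there are neuron transformations $(A_\ell,B_\ell)=(P_\ell D_\ell,P_\ell S_\ell)$ such that, for $1\le\ell\le L$,*
$$F_\ell A_\ell Z_\ell=B_\ell F_\ell Z_\ell,\qquad W_{\ell+1}\Pi_\ell W_\ell=0, \tag{3}$$
*and*
$$Z_1'=A_1Z_1,\qquad W'_{\ell+1}=A_{\ell+1}W_{\ell+1}(A_\ell S_\ell)^{-1},\qquad b'_{\ell+1}=A_{\ell+1}(b_{\ell+1}+W_{\ell+1}\Pi_\ell b_\ell). \tag{4}$$
*Here $\Pi_\ell=(I-S_\ell)/2$ and $A_{L+1}=I$.*

We prove this in Appendix B. Two special cases are instructive. If $F_\ell=I$, then (1) is the SiLU activation, and every permutation solves (3). For any $F_\ell$, the pair $(-I,-I)$ solves the first equation in (3), reflecting the identity $\sigma(-z)=\sigma(z)-z$. It solves the second exactly when $W_{\ell+1}W_\ell=0$. No choice of gate matrix can remove this sign ambiguity.

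## 3 Breaking the Symmetries with Random Gate Matrices

It is not enough to show that $FA=BF$ has only trivial solutions, because (3) requires this equality only on the column space of $Z$. Moreover, both $Z$ and $D$ may depend on $F$. We must therefore determine how large the kernel of $FA-BF$ can be. Define
$$\rho(n)=\Big\lfloor\frac{n+1}3\Big\rfloor\quad(n\ne4),\qquad\rho(4)=2 .$$

**Proposition 5.** *A generic $F\in\mathbb R^{n\times n}$ has the following property. If a neuron transformation $(A,B)$ and a real matrix $Z$ with $n$ rows satisfy $FAZ=BFZ$ and $AZ\ne\pm Z$, then*
$$\operatorname{rank}Z\le\rho(n)\qquad\text{and}\qquad\operatorname{krank}(FZ)<\sqrt{2n}.$$

The proof is in Appendix C. Together with Theorem 4, it gives our main result.

**Theorem 6 (Breaking neuron symmetries).** *For generic gate matrices, the following holds simultaneously for all non-degenerate $\theta$. Suppose that every hidden layer satisfies*
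$$\operatorname{rank}Z_\ell>\rho(n_\ell)\qquad\text{or}\qquad\operatorname{krank}(F_\ell Z_\ell)\ge\sqrt{2n_\ell}. \tag{5}$$
*Then exactly $2^k$ parameters compute $f_\theta$, where $k$ is the number of hidden layers with $W_{\ell+1}W_\ell=0$. In particular, $\theta$ is identifiable if and only if all these products are non-zero.*

*Proof.* Consider a solution of (3), and drop the layer index. By Proposition 5, $AZ=\varepsilon Z$ with $\varepsilon=\pm1$, and so $BFZ=\varepsilon FZ$. The rows of $FZ$ are non-zero and pairwise non-proportional, which forces $P=I$ and $S=\varepsilon I$. The rows of $Z$ are non-zero, so also $D=\varepsilon I$.

The choice $\varepsilon=1$ is always allowed, and $\varepsilon=-1$ is allowed exactly when $W_{\ell+1}W_\ell=0$. By (4), $W'_\ell=\varepsilon_\ell W_\ell$. Since $W_\ell\neq0$, different choices give different parameters. ∎

The rank threshold cannot be lowered even by one.

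**Theorem 7 (The threshold is exact).** *For every $n\ge8$ and almost every $F\in\mathbb R^{n\times n}$, there is a non-degenerate network with one hidden layer of width $n$ and gate matrix $F$ that has $\operatorname{rank}Z_1=\rho(n)$ and $W_2W_1\ne0$, and is not identifiable.*

The construction is in Appendix D. Such parameters are exceptional, however wide the layers are.

**Corollary 8.** *For any depth and widths, and for generic gate matrices, generic parameters are identifiable. Hence every parameter symmetry is the identity almost everywhere, and the only continuous parameter symmetry is the identity.*

*Proof.* Fix a layer and a signed permutation $B=PS\ne\pm I$, and put $C=P^{-1}F^{-1}BF$. If $C$ were diagonal, then $(PC,B)$ would be a neuron transformation with $F(PC)=BF$. Proposition 5 with $Z=I$ would give $PC=\pm I$, and hence $B=\pm I$. So $C_{ij}\ne0$ for some $i\ne j$.

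The first equation in (3) reads $DZ=CZ$. It requires the $i$-th rows of $Z$ and $CZ$ to be proportional, which is a polynomial condition on $Z$. The condition fails if rows $i$ and $j$ of $Z$ are independent and the other rows vanish, so it fails generically. There are finitely many $B$. Thus generic parameters admit only $B=\pm I$, and then $A=B$ because the rows of $Z$ are non-zero. Generically $W_{\ell+1}W_\ell\neq0$, which excludes $-I$. Theorem 4 now gives $\theta'=\theta$. ∎

**Corollary 9.** *Fix $L$, $n_0$ and $n_{L+1}$, and draw Gaussian gate matrices for each common hidden width $n$. With probability one, the following holds. For every continuous map from a compact subset of $\mathbb R^{n_0}$ to $\mathbb R^{n_{L+1}}$ and every $\epsilon>0$, an identifiable network of any sufficiently large width $n$ approximates the map uniformly within $\epsilon$.*

*Proof.* Almost surely, Proposition 2 and Corollary 8 apply for all $n$. Sigmoid networks with $L$ hidden layers are uniformly dense on compact sets (Hornik et al., 1989), and Proposition 2 reproduces each of them once $n$ is large. Identifiable parameters are dense, and $f_\theta$ depends continuously on $\theta$, uniformly on compact sets. ∎

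## 4 Worked Examples

Throughout this section, the gate matrices are generic.

### 4.1 Example 1: Square Invertible Weights

Let all widths equal $n$, let every $W_\ell$ be invertible, and let the biases be arbitrary. Then $\theta$ is non-degenerate, $\operatorname{rank}Z_\ell=n>\rho(n)$, and $W_{\ell+1}W_\ell\ne0$. By Theorem 6, *every* such network is identifiable, at any depth, and even against competitors with singular weights.

In particular, comparing the networks $B\sigma(x)$ and $\sigma(Ax)$ shows that $\sigma\circ A=B\circ\sigma$ with $B$ invertible forces $A=B=I$. This is the hypothesis needed in the two-layer result of Lim et al. (2024).

### 4.2 Example 2: Expanding Layers

Consider a layer with $m\ge2$ inputs, $n$ neurons and a full-rank matrix $Z$. The first condition in (5) holds exactly when $n\le 3m+1$, so full rank suffices for layers that at most triple the width.

The second condition can be met for widths up to $(m+1)^2/2$. For a layer with $512$ inputs and $2048$ neurons, it asks only that any $64$ rows of $FZ$ be linearly independent.

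### 4.3 Example 3: Bayesian Regression

Let $y=f_{\theta_0}(x)+\xi$, where $\xi$ is independent isotropic Gaussian noise of known variance and $x$ has a compactly supported density. Let $\theta_0$ be non-degenerate and identifiable. Take a compactly supported prior whose density is continuous and positive at $\theta_0$.

Given $N$ independent observations, the posterior of $\sqrt N(\theta-\theta_0)$ then approaches a single Gaussian in total variation, in probability. Its covariance is the inverse Fisher information.

This is the conclusion of the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). That theorem requires differentiability in quadratic mean, non-singular Fisher information, and uniformly consistent tests against $\|\theta-\theta_0\|\ge\epsilon$. The first holds by smoothness, and the second by Proposition 3.

For the third, identifiability and compactness bound $\mathbb E\|f_\theta-f_{\theta_0}\|^2$ away from zero on the alternatives. Reject when some alternative has empirical squared error at most that of $\theta_0$. The error probability vanishes under $\theta_0$ by the uniform law of large numbers, and uniformly under the alternatives by Chebyshev's inequality.

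## 5 Conclusion

We have shown that FiGLU networks with random gate matrices have no non-trivial continuous parameter symmetry, at any depth and widths, and that they remain universal approximators. For individual parameters, we found the exact rank that guarantees identifiability up to one explicit sign ambiguity per layer.

Our results concern the architecture (2), without normalization layers or skip connections. They do not bound the smallest eigenvalue of the Fisher information, and we do not know whether the Kruskal rank condition in (5) is optimal. These are natural questions for future work.

## Appendix A. Proof of Proposition 3

We first develop three lemmas, which are also used in Appendix B.

Write $d=n_0$. Let $\mathcal O$ be the ring of real-valued analytic functions on $\mathbb R^d$. It is an integral domain. Its fraction field carries the derivations $\partial/\partial x_i$, whose common constants are $\mathbb R$. Inside this field, define
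$$E_0=\mathbb R(x),\qquad \mathcal O_\ell=E_\ell\cap\mathcal O,\qquad E_{\ell+1}=E_\ell\big(e^u:u\in\mathcal O_\ell\big),$$
and put $\mathcal O_{-1}=\mathbb R$. The *level* of a function is the least $\ell\ge-1$ for which it lies in $\mathcal O_\ell$. In any network (2), the entries of $z^\ell$ and $g^\ell$ lie in $\mathcal O_{\ell-1}$, and those of $h^\ell$ lie in $\mathcal O_\ell$.

We use the following case of Ax (1971, Theorem 3). If $y_1,\dots,y_k\in\mathcal O$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\operatorname{rank}(\partial y_j/\partial x_i). \tag{6}$$
The first lemma is a standard type of consequence; compare Risch (1979).

**Lemma 10.** *Let $\ell\ge0$, and let $u_1,\dots,u_p\in\mathcal O_\ell$ be linearly independent over $\mathbb Q$ modulo $\mathcal O_{\ell-1}$. Then $e^{u_1},\dots,e^{u_p}$ are algebraically independent over $E_\ell$.*

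*Proof.* Suppose there is a polynomial relation. Each element of $E_\ell$ involves finitely many exponentials, and so does each of their exponents. Descending through the levels, we obtain a finite set $V\subset\mathcal O_{\ell-1}$ such that $\mathbb K=\mathbb R(x,e^v:v\in V)$ contains $V$, the $u_j$, and the coefficients of the relation.

Add $\alpha x_1,\dots,\alpha x_d$ to $V$, and enlarge $\mathbb K$ accordingly. Here $\alpha\ne0$ is chosen so that the $u_j$ stay independent modulo $\mathbb R+\operatorname{span}_{\mathbb Q}V$. For $\ell\ge1$ any $\alpha$ works, and for $\ell=0$ only countably many fail.

Let $v_1,\dots,v_k$ be a maximal subset of $V$ that is independent over $\mathbb Q$ modulo constants. Then $\mathbb K$ is algebraic over $\mathbb R(x,e^{v_1},\dots,e^{v_k})$, so $\operatorname{trdeg}_{\mathbb R}\mathbb K\le d+k$. The Jacobian of the $v_j$ has rank $d$. Applying (6) to the $v_j$ and $u_j$ together gives
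$$\operatorname{trdeg}_{\mathbb R}\mathbb K(e^{u_1},\dots,e^{u_p})\ge k+p+d .$$
So the $e^{u_j}$ are algebraically independent over $\mathbb K$, a contradiction. ∎

Lemma 10 provides coordinates for any finite set of functions $\gamma$ of the same level $m\ge0$. Their classes in $\mathcal O_m/\mathcal O_{m-1}$ generate a free abelian group. Let $u_1,\dots,u_p$ represent a basis, and put $t_j=e^{u_j}$. Then $E_m[t_1^{\pm1},\dots,t_p^{\pm1}]$ is a Laurent polynomial ring, hence a unique factorization domain, and
$$e^{-\gamma}=c_\gamma\,t^{k_\gamma},\qquad c_\gamma\in E_m\setminus\{0\},\quad k_\gamma\in\mathbb Z^p\setminus\{0\}. \tag{7}$$

**Lemma 11.** *Let $g$ have level $\ell\ge0$. Let $\Gamma$ be a finite set of functions of finite level that contains no $qg$ with $q\in\mathbb Q$ and $|q|\ge1$. If $Q$ is a polynomial over $E_\ell$ and*
$$Q(\eta(g))\in E_\ell[\eta(\gamma):\gamma\in\Gamma],$$
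*then $Q$ is constant.*

*Proof.* We first remove from $\Gamma$ all functions of level above $\ell$. Let $m>\ell$ be the highest level in $\Gamma$, and take coordinates (7) for the members of that level. Choose $\omega\in\mathbb Z^p$ with all $\omega\cdot k_\gamma\ne0$. Substituting $t_j=s^{\omega_j}$, for an indeterminate $s$, sends $\eta(\gamma)$ to $1/(1+c_\gamma s^{\omega\cdot k_\gamma})$. This is regular at $s=0$, with value $0$ or $1$.

We thus have an $E_m$-algebra homomorphism, defined on the algebra generated by these $\eta(\gamma)$, that sends each of them to $0$ or $1$. It fixes $Q(\eta(g))$ and the sigmoids of the other members of $\Gamma$, since they lie in $E_m$. So the hypothesis persists when we delete the members of level $m$, and we repeat.

Members of level below $\ell$ have $\eta(\gamma)\in E_\ell$ and can be deleted too. We may now assume that every member has level $\ell$.

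Let $N\ge1$ be a common denominator of the rationals $q$ with $qg\in\Gamma$. Take coordinates (7) for $\Gamma\cup\{g/N\}$, and put $y=e^{-g/N}$. Let $\mu$ be the minimal polynomial of $e^{i\pi/N}$ over $\mathbb R$. The Laurent polynomial $\mu(y)$ has at least two terms, so it has an irreducible factor $\psi$.

Let $\mathbb L$ be the fraction field of the Laurent ring modulo $\psi$. It contains $E_\ell$, and has transcendence degree $p-1$ over it. In $\mathbb L$, the element $y$ is a primitive $2N$-th root of unity. Hence $\psi$ divides $1+y^N=1+e^{-g}$.

Suppose that $\psi$ also divides $1+e^{-\gamma}$ for some $\gamma\in\Gamma$. Then, in $\mathbb L$, both $t^{k_\gamma}$ and $t^{k_{g/N}}$ are algebraic over $E_\ell$. Their exponent vectors are parallel, since otherwise the transcendence degree would be at most $p-2$. So $ak_\gamma=bk_{g/N}$ for some non-zero integers $a,b$.

The function $\exp(-2N(a\gamma-bg/N))$ therefore lies in $E_\ell$, and it equals $1$ in $\mathbb L$. So it is the constant function $1$. Its exponent is real, which gives $a\gamma=bg/N$. By the hypothesis on $\Gamma$ and the choice of $N$, we have $\gamma=jg/N$ for an integer $j$ with $0<|j|<N$. But then $y^j=-1$ in $\mathbb L$, which is impossible for a primitive $2N$-th root of unity.

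The $\psi$-adic valuation is thus non-negative on $E_\ell[\eta(\gamma):\gamma\in\Gamma]$. It is zero on $E_\ell\setminus\{0\}$ and negative on $\eta(g)$. Hence it is negative on $Q(\eta(g))$ whenever $Q$ is not constant. ∎

**Lemma 12.** *(a) Suppose that, in layers $1,\dots,\ell$ of a network, all gates are non-constant and no two gates of a layer are proportional. Then the gates of layer $\ell$ have level $\ell-1$. The functions $1$, $\eta(g_i^\ell)$, $\eta(g^\ell_i)^2$, for $1\le i\le n_\ell$, are linearly independent over $E_{\ell-1}$. Every non-constant affine function of $h^\ell$ has level $\ell$.*

*(b) A non-degenerate network satisfies this hypothesis in all layers. None of its hidden values is the zero function, and $1,h^\ell_1,\dots,h^\ell_{n_\ell}$ are linearly independent over $\mathbb R$ for $0\le\ell\le L$.*

*Proof.* (a) Non-constant affine functions of $h^0=x$ have level $0$. By induction, the gates of layer $\ell$ have level $\ell-1$. Applying Lemma 11 to each of them, with $\Gamma$ the other gates of the layer, gives the independence. If $c+\sum_iv_iz_i^\ell\eta(g_i^\ell)$ lies in $E_{\ell-1}$, independence gives $v_iz^\ell_i=0$ for all $i$, so the function is constant.

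(b) Suppose that $1$ and the entries of $h^{\ell-1}$ are independent, as they are for $\ell=1$. Definition 1 then says that the values of layer $\ell$ are non-zero, and that its gates are non-constant and pairwise non-proportional. By (a), the function $1$ and the entries of $h^\ell$ are independent. ∎

*Proof of Proposition 3.* A dot denotes the derivative along a fixed direction in $\Theta$. Since $\eta'=\eta-\eta^2$, the entries of $\dot z^\ell$ and $\dot g^\ell$ lie in $E_{\ell-1}$.

Suppose that $\dot z^{\ell+1}=0$ for some $1\le\ell\le L$, and let $v_i$ be the columns of $W_{\ell+1}$. In
$$0=\dot W_{\ell+1}h^\ell+W_{\ell+1}\dot h^\ell+\dot b_{\ell+1},$$
the coefficient of $\eta(g_i^\ell)^2$ is $-v_iz_i^\ell\dot g_i^\ell$. By Lemma 12, $\dot g^\ell=0$. Hence $\dot z^\ell=F_\ell^{-1}\dot g^\ell=0$ and $\dot h^\ell=0$. Lemma 12(b) then gives $\dot Z_{\ell+1}=0$.

If $\dot f_\theta=0$, we apply this for $\ell=L,\dots,1$. We end with $\dot z^1=0$, which gives $\dot Z_1=0$. So the direction is zero. ∎

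## Appendix B. Proof of Theorem 4

Primes refer to a competing network as in part (i). The proof has three steps:

- Step 1 shows that a multiple of each gate of $\theta$ occurs in the competitor, and deduces part (i).
- Step 2 matches the two networks layer by layer, and derives (3) and (4).
- Step 3 verifies the converse.

**Step 1.** Let $\Gamma'$ be the set of gates of the competitor, and let $R'=\mathbb R[x,\eta(\gamma):\gamma\in\Gamma']$. All values, gates and outputs of the competitor lie in the ring $R'$. In particular, the entries of $z^{L+1}=f_\theta$ do.

Suppose that the entries of $z^{\ell+1}$ lie in $R'$, and fix a neuron $i$ of layer $\ell$. Choose $j$ with $w=(W_{\ell+1})_{ji}\ne0$. Solving the formula for $z_j^{\ell+1}$ for its $i$-th term gives
$$w\,z_i^\ell\,\eta(g_i^\ell)\in E_{\ell-1}\big[\eta(\gamma):\gamma\in\Gamma'\cup\{g_k^\ell:k\ne i\}\big].$$
By Lemma 12, $wz_i^\ell\ne0$, the gate $g_i^\ell$ has level $\ell-1$, and no other $g_k^\ell$ is proportional to it. Lemma 11 shows that $\Gamma'$ contains $qg_i^\ell$ for some rational $q$ with $|q|\ge1$. Consequently $g_i^\ell\in R'$ for every $i$, and the entries of $z^\ell=F_\ell^{-1}g^\ell$ lie in $R'$.

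By downward induction, every gate of $\theta$ has such a partner. No two gates of $\theta$ are proportional, since gates of different layers have different levels. So the partners are distinct. The competitor has no more neurons than $\theta$, so the matching of neurons is a bijection.

The gates of the competitor are therefore non-constant and pairwise non-proportional. By Lemma 12(a), those in its layer $\ell$ have level $\ell-1$. Partners have equal levels, so the bijection preserves layers. This proves (i).

**Step 2.** Now let $\theta'\in\Theta$ and $f_{\theta'}=f_\theta$. Suppose that $z'^{\,\ell+1}=A_{\ell+1}z^{\ell+1}$ with $A_{\ell+1}$ invertible, as is true for $\ell=L$. Let $v_i\ne0$ be the columns of $A_{\ell+1}W_{\ell+1}$, and let $v'_j$ be those of $W'_{\ell+1}$. Omitting the superscript $\ell$, we have
$$\sum_iv_iz_i\,\eta(g_i)-\sum_jv'_jz'_j\,\eta(g'_j)=\text{constant}. \tag{8}$$
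All values here lie in $E_{\ell-1}$, and we apply Lemma 11 to each coordinate of (8).

Let $g'_j=qg_i$ be the partner of $g_i$. No other gate in (8) is proportional to $g_i$. If $|q|>1$, the lemma applied to $g'_j$ gives $v'_jz'_j=0$. After we remove that term, the lemma applied to $g_i$ gives $v_iz_i=0$, a contradiction. So $q=s_i\in\{\pm1\}$.

Substitute $\eta(s_ig_i)=s_i\eta(g_i)+(1-s_i)/2$ into (8). One more application of the lemma gives $v_iz_i=s_iv'_jz'_j$. The left side is non-zero, so
$$z'_j=d_iz_i,\qquad v_i=s_id_iv'_j$$
for a real number $d_i\ne0$. Let $P_\ell$ encode the matching, and put $D_\ell=\operatorname{diag}(d_i)$ and $S_\ell=\operatorname{diag}(s_i)$. We have shown that
$$z'^{\,\ell}=A_\ell z^\ell,\qquad g'^{\,\ell}=B_\ell g^\ell,\qquad W'_{\ell+1}A_\ell S_\ell=A_{\ell+1}W_{\ell+1}. \tag{9}$$
The first identity continues the induction. At $\ell=1$ it gives $Z_1'=A_1Z_1$.

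The first two identities give $F_\ell A_\ell z^\ell=B_\ell F_\ell z^\ell$. By Lemma 12(b), this is the first equation in (3). They also give $h'^{\,\ell}=A_\ell S_\ell(h^\ell-\Pi_\ell z^\ell)$. Combining this with the third identity, we obtain
$$z'^{\,\ell+1}-A_{\ell+1}z^{\ell+1}=b'_{\ell+1}-A_{\ell+1}\big(b_{\ell+1}+W_{\ell+1}\Pi_\ell b_\ell+W_{\ell+1}\Pi_\ell W_\ell h^{\ell-1}\big). \tag{10}$$
The left side vanishes. Lemma 12(b) then yields $W_{\ell+1}\Pi_\ell W_\ell=0$ and the formula for $b'_{\ell+1}$.

**Step 3.** Assume (3) and (4). Then $z'^{\,1}=A_1z^1$. If $z'^{\,\ell}=A_\ell z^\ell$, then all three identities in (9) hold, and hence so does (10). Its right side is zero by (3) and (4). By induction, $z'^{\,L+1}=z^{L+1}$. ∎

## Appendix C. Proof of Proposition 5

We use the following principle. Suppose that a constructible set of complex dimension less than $c$ algebraically parametrizes linear subspaces of $\mathbb C^{n\times n}$ of codimension $c$. Their union has dimension less than $n^2$, so a generic real $F$ avoids it.

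We apply this finitely many times, once for each choice of $B$, of the integer dimensions below, and of the relevant sets of cycles of $P$. For generic $F$, any configuration that occurs therefore has at least as many parameters as it imposes conditions on $F$.

We may assume that $F$ is invertible. Let $(A,B)=(PD,PS)$ and $Z$ be as in the proposition. If $n=1$, then $AZ=BZ=\pm Z$, so $n\ge2$. Working over $\mathbb C$, put
$$K=\ker(FA-BF),\qquad r=\dim K,\qquad\kappa=\operatorname{krank}(FZ).$$
Then $r\ge\operatorname{rank}Z\ge\max\{\kappa,1\}$.

Both $A$ and $B$ are block diagonal along the cycles of $P$. On a cycle of length $k$, the characteristic polynomial of $A$ is $\lambda^k-\delta$, where $\delta\neq0$ is the product of the entries of $D$ on the cycle. The same holds for $B$ and $S$. So both matrices are diagonalizable, and each cycle contributes at most one dimension to each eigenspace. Define
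$$a_\lambda=\dim\ker(A-\lambda I),\qquad m_\lambda=\dim\ker(B-\lambda I),\qquad e_\lambda=a_\lambda+m_\lambda-n .$$
The space
$$K_\lambda=K\cap\ker(A-\lambda I)=\ker(A-\lambda I)\cap F^{-1}\ker(B-\lambda I)$$
has dimension $u_\lambda\ge e_\lambda$.

The proof has two steps:

- Step 1 treats the case where all $e_\lambda\le0$.
- Step 2 treats the case where some $e_\lambda>0$.

**Step 1.** Let $\Lambda=\{\lambda:u_\lambda>0\}$, which is a subset of the spectrum of $B$. Put $u=\sum_\lambda u_\lambda$ and $a=\max_{\lambda\in\Lambda}a_\lambda$, with $a=0$ if $\Lambda$ is empty.

Choose a basis $y_1,\dots,y_n$ of left eigenvectors of $B$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Given $A$ and $K$, the condition $(FA-BF)K=0$ says that each row vector $y_k^\top F$ annihilates $(A-\lambda_kI)K$. That space has dimension $r-u_{\lambda_k}$. So the condition has codimension $nr-\sum_\lambda m_\lambda u_\lambda$.

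We next count parameters. The product of the entries of $D$ is prescribed on at least $a$ cycles, leaving at most $n-a$ parameters. The spaces $K_\lambda$ contribute at most $\sum_\lambda u_\lambda(a_\lambda-u_\lambda)$. The space $K$, which contains their direct sum, contributes at most $(r-u)(n-r)$ more. The principle gives, after rearranging,
$$r(r-u)+\sum_{\lambda\in\Lambda}u_\lambda(u_\lambda-e_\lambda)\le n-a. \tag{11}$$

Suppose that all $e_\lambda\le0$. Then $u_\lambda(u_\lambda-e_\lambda)\ge u_\lambda^2-e_\lambda$ on $\Lambda$. Also $\sum_\lambda a_\lambda\le n$ and $\sum_\lambda m_\lambda\le n$. There are four cases.

- If $|\Lambda|\ge3$, then $\sum_\Lambda(-e_\lambda)\ge(|\Lambda|-2)n\ge n$, which contradicts (11).
- If $|\Lambda|=2$, then $r(r-u)+\sum u_\lambda^2\ge r^2-ru+u^2/2\ge r^2/2$. So (11) gives $r^2/2\le n-a$. Since $\sum_\Lambda(-e_\lambda)\ge n-2a$, it also gives $r^2/2\le a$. Adding these, $n\ge r^2$.
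- If $|\Lambda|=1$, then $a\ge u$, and (11) gives $n\ge r^2-u(r-1-u)\ge r^2-(r-1)^2/4$.
- If $\Lambda$ is empty, then $n\ge r^2$.

In every possible case,
$$n\ge r^2-\frac{(r-1)^2}{4}=\frac{(3r-1)(r+1)}4>\frac{r^2}2\ge\frac{\kappa^2}{2}.$$
For $r\ge3$ this gives $n\ge3r-1$, and for $r=2$ it gives $n\ge4$. For $r=1$ we already know that $n\ge2$. Thus $r\le\rho(n)$ and $\kappa<\sqrt{2n}$.

**Step 2.** Suppose that $e_\lambda>0$ for some $\lambda$. Since $A$ and $B$ are real, their non-real eigenvalues have multiplicity at most $n/2$. So $\lambda$ is a real eigenvalue of the orthogonal matrix $B$, that is, $\lambda=\pm1$. Replacing $(A,B)$ by $(-A,-B)$ if necessary, we assume that $\lambda=1$.

Write $e=e_1\ge1$ and $R=(A-I)K$. The dimension of $R$ is $q=r-u_1$, and $q\ge1$ because $AZ\ne Z$. On $K$ we have $F(A-I)=(B-I)F$, so
$$FK_1\subseteq\ker(B-I),\qquad FR\subseteq\operatorname{im}(B-I).$$
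As $A$ is diagonalizable, $\ker(A-I)\cap\operatorname{im}(A-I)=0$. Given $K_1$ and $R$, these two conditions on $F$ therefore have codimension $u_1(n-m_1)+qm_1$.

The spaces $\ker(A-I)$ and $\operatorname{im}(A-I)$ depend only on the entries of $D$ on the cycles with product $\delta=1$. Such a cycle of length $k$ has $k-1$ parameters. Since $P$ has at least $\max\{a_1,m_1\}$ cycles, the total is at most $n-\max\{a_1,m_1\}$. Choosing $K_1$ and $R$ inside these spaces adds $u_1(a_1-u_1)+q(n-a_1-q)$ parameters. The principle gives
$$u_1(u_1-e)+q(q+e)\le n-\max\{a_1,m_1\}\le\frac{n-e}2. \tag{12}$$

For the rank bound, put $j=u_1-e\ge0$ and $s=j+q\ge1$, so that $r=e+s$. The left side of (12) equals $se+j^2+q^2$, which is at least $s(e+1)$. Hence
$$n\ge e+2s(e+1)=3r-1+(s-1)(2e-1)\ge3r-1,$$
and $r\le\rho(n)$.

For the Kruskal rank, (12) gives $\operatorname{rank}(B-I)=n-m_1\ge q(q+e)>q$. So $B-I$ has $q+1$ independent rows. Each has at most two non-zero entries, so together they involve at most $2q+2$ coordinates. If $\kappa\ge2q+2$, the corresponding $q+1$ rows of $(B-I)FZ$ would be independent. But $(B-I)FZ=F(A-I)Z$ has rank at most $q$. Hence $\kappa\le2q+1$, and (12) gives
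$$n\ge e+2q(q+e)\ge1+2q(q+1)>\frac{(2q+1)^2}2\ge\frac{\kappa^2}2. \qquad∎$$

## Appendix D. Proof of Theorem 7

Put $t=\rho(n)\ge3$, so that $n\ge3t-1$. Let $P$ exchange the coordinates in each of the $t$ pairs $(1,2),\dots,(2t-1,2t)$. Let $J$ be the set of the last $t-1$ coordinates, none of which is paired. The eigenspaces $T_\pm=\ker(P\mp I)$ are orthogonal, with $\dim T_+=n-t$ and $\dim T_-=t$.

Matrix inversion preserves null sets. We may therefore take $H=F^{-1}$ to be a standard Gaussian matrix, and prove the claim almost surely. The restrictions $H_\pm$ of $H$ to $T_\pm$ are independent Gaussian maps.

**Step 1: the transformation.** The $t-1$ equations $(Hy)_i=0$, $i\in J$, determine a line $\mathbb Ry\subset T_-$. This line is uniformly distributed, so $y_i\ne0$ for every paired coordinate $i$. Put $w=Hy$. The rows of $H_-$ outside $J$ are independent of the line, so $w_i\ne0$ for all $i\notin J$.

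Let $\mathbf e_i$ be the standard basis vectors. Define $A$ on each pair $(i,j)$ by
$$A\mathbf e_i=-\frac{w_j}{w_i}\mathbf e_j,\qquad A\mathbf e_j=-\frac{w_i}{w_j}\mathbf e_i .$$
Set $A\mathbf e_i=\mathbf e_i$ for $i\in J$, and $A\mathbf e_i=-\mathbf e_i$ for the remaining coordinates. Then $(A,P)$ is a neuron transformation with $S=I$, and $Aw=-w$. The space $N=\ker(A-I)$ has dimension $2t-1$ and depends only on $H_-$.

**Step 2: the subspace.** Let $Y=\{v\in T_+:Hv\in N\}$. Conditionally on $H_-$, this is the kernel of a Gaussian map from dimension $n-t$ to dimension $n-2t+1$. So $\dim Y=t-1\ge2$.

The law of $H_+$ is invariant under rotations of $T_+$, so $Y$ is uniformly distributed in $T_+$. It is also invariant under rotations of $N$ that fix $N^\perp$, so $HY$ is uniformly distributed in $N$.

Put $K=H(Y\oplus\mathbb Ry)$, which has dimension $t$. For $v\in HY$ we have $FAv=Fv=PFv$. Also $FAw=-y=PFw$. Hence $FA=PF$ on $K$.

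**Step 3: the network.** Take $t$ inputs and zero biases, and let the columns of $W_1$ be a basis of $K$. Let $W_2$ be a row vector with no zero entry and with $W_2W_1\ne0$. We check non-degeneracy.

The rows of $W_1$ represent the coordinate functionals on $K$. For $i\notin J$, the functional is non-zero on $w$. For $i\in J$, it is non-zero on $N$, and hence on the uniform subspace $HY$.

The rows of $FW_1$ represent the coordinate functionals on $Y\oplus\mathbb Ry$. Two coordinates that do not form a pair are independent on $T_+$, and hence on the uniform subspace $Y$. Two coordinates that form a pair are equal and non-zero on $Y$, and opposite and non-zero on $y$. In both cases, the two rows are not proportional.

So the network is non-degenerate, with $\operatorname{rank}Z_1=t$. By Theorem 4(ii), the weights $(AW_1,\,W_2A^{-1})$ compute the same function. They differ from $(W_1,W_2)$, because $w\in K$ and $Aw=-w$. ∎
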